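# Minimax Optimal Federated Learning with Mixed Bit-Widths via Joint Design of Weight Quantization and Gradient Tracking

Claude

*Autonomous unpublished manuscript*

**Abstract.** Federated learning (FL) on mobile devices saves energy by evaluating gradients at quantized weights, with bit-widths that vary across devices. Existing analyses concern particular algorithms and do not say what a given mix of bit-widths can achieve. In this paper, we answer this question for $L$-smooth nonconvex losses with initial gap $\Delta$ and gradient variance $\sigma^2\le L\Delta$. Let $\delta_1\le\delta_2\le\cdots$ be the weight resolutions of the available gradient evaluations. When the devices sample a common population, the smallest attainable gradient norm is, up to universal constants and for every mix,
$$
\min_{h\ge1}\Bigg\{\sqrt{\frac{L\Delta}{h}}+L\delta_h+(L\Delta)^{1/3}\Bigg(\sum_{j\ge h}\frac{\min\{L\delta_j,\sigma\}^2}{j^3}\Bigg)^{1/6}\Bigg\},
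$$
capped at the trivial value $\sqrt{L\Delta}$. A corresponding law holds for arbitrarily different local distributions, provided each device can use its finest format a constant number of times per round. The upper bound comes from a gradient estimator that assigns fast changes of the gradient to precise evaluations and slow changes to coarse ones. The lower bound covers all randomized algorithms. As a consequence, we obtain the minimum training energy in closed form.

## 1 Introduction

Federated learning [2] moves training onto devices with small batteries and little memory, which makes low-precision weights attractive. Since the devices differ, their bit-widths should differ too. Chen et al. [1] developed this idea into a joint design of weight quantization and wireless transmission. They bound the error of quantized local stochastic gradient descent (SGD), and then minimize energy subject to that bound. In their design, devices with many bits compensate for devices with few.

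Such a design is only as good as its error bound. A bound for one algorithm cannot tell us how far precise devices can compensate for coarse ones, how many precise evaluations are indispensable, or how much energy training requires. These questions ask for the best accuracy of any algorithm, as a function of the entire list of bit-widths.

We determine this function. Our contributions are as follows.

- We give the minimax accuracy of nonconvex training with mixed bit-widths, with no logarithmic gap. For a common data population, the result covers every budget of evaluations. For device-specific data, it covers budgets in which each device uses its finest format sufficiently often.
- We propose an estimator that splits the gradient along the training path into time scales and serves each scale at a different bit-width. A square-function inequality removes any dependence on the number of scales.
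- We construct hard instances in which information at all precisions and on all devices is tied to one shared clock. They yield the matching lower bound.
- We solve the energy minimization problem up to constants. Reaching gradient norm $\epsilon$ takes order $\epsilon^{-3}$ evaluations, but only order $\epsilon^{-2}$ of them need the finest precision. Fixing one bit-width per device wastes an unbounded factor of energy as $\epsilon\to0$.

Section 2 reviews earlier work. Section 3 presents the model, the algorithm and the main theorems. Section 4 treats energy, Section 5 evaluates the law in concrete settings, and Section 6 concludes. The proofs are in the appendices.

## 2 Related Work

### 2.1 Training with low-precision weights

Error bounds for SGD with stochastic rounding appear in [3], [4], and scaling laws in [5]. De Sa et al. [6] combine low-precision steps with periodic full-precision gradients and a recentered grid to solve strongly convex problems. Heterogeneous bit-widths in FL are studied in [1], [7], [8]. These works analyze or test specific methods. Kim [9] proves lower bounds when the returned gradients are compressed. Our constraint is on the points at which gradients are evaluated.

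### 2.2 Variance reduction and lower bounds

At full precision, SPIDER [10] and nested variance reduction [11] use $O(\epsilon^{-3})$ evaluations. Arjevani et al. [12] proved this optimal under mean-squared smoothness, and lower bounds under sample-wise smoothness have appeared since, for example in [13]. Our lower bound borrows the chain structure, random embedding and radial compression of Carmon et al. [14] and of [12]. The additions are the shared clock and the hiding of information from coarse grids.

Telescoping over approximations of increasing cost is the multilevel Monte Carlo idea [15], [16]. It has been applied to numerical precision [17] and to biased gradient oracles [18]. Heinrich [15] combines it with interpolation in a parameter, and dyadic schedules along an optimization path occur in [11], [19]. Our estimator couples a hierarchy of precisions to a hierarchy of causal linear predictors. Its analysis uses a discrete inequality of the type proved by Dorronsoro [20], together with the standard descent inequality for normalized steps [21]. To our knowledge, no earlier work gives matching bounds for a prescribed mix of weight precisions.

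## 3 FL with Mixed Bit-Widths

Throughout, $c$ and $C$ denote positive universal constants that may change between occurrences. We write $X\asymp Y$ if $cY\le X\le CY$. All norms are Euclidean.

### 3.1 Preliminaries on Weight Quantization

Fix a scale $D>0$. The format with $q\in\{1,2,\dots,\infty\}$ bits has *resolution* $\delta=D2^{-q}$ and represents the grid
$$
\mathcal G(\delta)=(\delta/\sqrt d)\,\mathbb Z^d,\qquad \mathcal G(0)=\mathbb R^d .
$$
Rounding to $\mathcal G(\delta)$ moves a vector by at most $\delta/2$, and finer grids contain coarser ones. We do not model overflow, so $q$ counts fractional bits. As in [1], gradients and the server's model are kept in full precision.

### 3.2 FL with a budget of evaluations

There are $N$ data sources with distributions $\mathcal D_i$ and weights $\pi_i>0$ that sum to one. The objective is
$$
F(w)=\sum_{i=1}^N\pi_iF_i(w),\qquad F_i(w)=\mathbb E_{\xi\sim\mathcal D_i}f(w;\xi).
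$$
In the *siloed* case, each source is a device with its own data. In the *pooled* case, $N=1$ and any number of devices sample the same population. The pooled case also describes a server that picks devices at random and assigns their bit-widths independently of their data.

An *evaluation* returns $f(w;\xi)$ and $\nabla f(w;\xi)$ for a new or previously drawn sample $\xi$. A *budget* gives each source a finite list of resolutions
$$
\delta_{i,1}\le\delta_{i,2}\le\dots\le\delta_{i,R_i}.
$$
Entry $j$ pays for one evaluation by source $i$ at a point of $\mathcal G(\delta_{i,j})$. We call $j$ its *rank*, and set $\delta_{i,j}=\infty$ for $j>R_i$. A method may spend the entries in any order, adaptively and at random. Its memory, communication and other computation are unrestricted.

We now describe our method. For a sequence $g$, define its linear extrapolation at scale $2^k$ by
$$
P_kg(t)=g(a)+\frac{t-a}{2^k}\big(g(a)-g(a-2^k)\big),\qquad a=2^k\lfloor t/2^k\rfloor .
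$$
In particular, $P_0g=g$.

Source $i$ uses *bands* $k=0,\dots,K_i$, with resolutions $\rho_{i,0}\le\dots\le\rho_{i,K_i}$ and batch sizes $M_{i,k}$. Let $w^t$ be the server's iterates, with $w^t=w^0$ for $t<0$. Let $g^{i,k}_\xi(t)$ be the gradient of $f(\cdot;\xi)$ at the rounding of $w^t$ to $\mathcal G(\rho_{i,k})$, and put $g_\xi^{i,K_i+1}=0$. Define
$$
Y_{i,k}(t;\xi)=P_kg^{i,k}_\xi(t)-P_{k+1}g^{i,k+1}_\xi(t).
\tag{1}
$$
These terms sum over $k$ to $g_\xi^{i,0}(t)$. On each aligned block of $2^k$ rounds, $Y_{i,k}$ is affine in $t$. It is determined by at most four evaluations on $\mathcal G(\rho_{i,k})$, at points known when the block starts.

> **Algorithm 1: Multiband gradient tracking**
>
> **Input:** $w^0$, a power of two $T$, the step length $r=\sqrt{\Delta/(LT)}$, and the band parameters.
>
> For $t=0,\dots,T-1$:
> 1. For every source $i$ and band $k$ such that $2^k$ divides $t$, the source draws $M_{i,k}$ fresh samples. It averages (1) over them and uploads the two coefficients of the resulting affine function $\bar Y_{i,k}$.
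> 2. The server forms $v^t=\sum_i\pi_i\sum_k\bar Y_{i,k}(t)$.
> 3. The server sets $w^{t+1}=w^t-r\,v^t/\|v^t\|$, and does not move if $v^t=0$.
>
> **Output:** $\hat w$, chosen uniformly from $w^0,\dots,w^{T-1}$.

### 3.3 Convergence Analysis

**Assumption 1.** Every sample loss $f(\cdot;\xi)$ has an $L$-Lipschitz gradient.

**Assumption 2.** For all $i$ and $w$, $\mathbb E_{\xi\sim\mathcal D_i}\|\nabla f(w;\xi)-\nabla F_i(w)\|^2\le\sigma_i^2$.

**Assumption 3.** The server is given $w^0$ with $F(w^0)-\inf F\le\Delta$, and $\sigma_i^2\le L\Delta$ for all $i$.

No similarity between sources is assumed. For a given budget, the *minimax accuracy* is
$$
\mathcal E=\sup_d\ \inf_{\text{methods}}\ \sup_{\text{instances}}\ \mathbb E\|\nabla F(\hat w)\|.
$$
Put
$$
s_{i,j}=\min\{L\delta_{i,j},\sigma_i\},\qquad V_i(h)=\Big(\sum_{j\ge h}\frac{s_{i,j}^2}{j^3}\Big)^{1/2},
$$
$$
\Phi(h)=\sqrt{\frac{L\Delta}{h}}+L\sum_i\pi_i\delta_{i,h}+\Big(L\Delta\sum_i\pi_i^2V_i(h)\Big)^{1/3},
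\tag{2}
$$
and $\Phi^\star=\min\{\sqrt{L\Delta},\ \min_{h\ge1}\Phi(h)\}$.

**Theorem 1.** *For every budget, $\mathcal E\le C\Phi^\star$. The bound is attained by returning $w^0$ or by running Algorithm 1 for at most $L\Delta/(\Phi^\star)^2$ rounds.*

*Proof.* See Appendix A. ∎

**Theorem 2.** *We have $\mathcal E\asymp\Phi^\star$ in each of the following cases:*

1. *$N=1$, with an arbitrary budget.*
2. *$N$ is arbitrary, and every source has at least $CL\Delta/(\Phi^\star)^2$ entries at its finest resolution.*

*More generally, for any $N$ and any budget, suppose that $\mathcal E\le\epsilon\le c\sqrt{L\Delta}$ with $\epsilon>0$. Then some integer $h\in[cL\Delta/\epsilon^2,\ L\Delta/\epsilon^2]$ satisfies*
$$
\text{(a) } L\sum_i\pi_i\delta_{i,1}\le C\epsilon,\qquad
\text{(b) } L\Delta\sum_i\pi_i^2V_i(h)\le C\epsilon^3,\qquad
\text{(c) } L\delta_{1,h}\le C\epsilon\ \text{ if } N=1 .
$$

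*Proof.* See Appendix B. ∎

The three terms of (2) have separate roles. The first is the error of $h$ steps of gradient descent. The second is the bias of the $h$ finest evaluations, which carry out that descent. The third is the sampling error, and coarse evaluations help only here. A supply of evaluations at resolution $\delta$ reduces the noise that finer evaluations must average out from $\sigma_i$ to $L\delta$.

The lower bound is not specific to fixed-point numbers. It holds for any formats with at most $2^{qd+o(d)}$ representable models that are fixed before the instance is chosen (see the end of Appendix B). This includes floating point, and scaling by a stored value of $\|w\|_\infty$.

## 4 Optimization for Energy Efficient Training

### 4.1 Energy Model

An evaluation by source $i$ with $q<\infty$ bits costs $e_i(q)>0$, where $e_i$ is nondecreasing. The GPU model of [1] is the affine case.

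Write $\ell_q=LD2^{-q}$ and assume $0<\sigma_i\le LD$. Let $q_i^0$ be the least $q$ with $\ell_q<\sigma_i$. This is the bit-width at which rounding error drops below sampling noise. It does not depend on the target accuracy.

### 4.2 Problem Formulation

The minimum computing energy for accuracy $\epsilon$ is
$$
J(\epsilon)=\inf\Big\{\sum_{i}\sum_{j\le R_i}e_i(q_{i,j})\ :\ \text{the budget } \delta_{i,j}=D2^{-q_{i,j}} \text{ has } \mathcal E\le\epsilon\Big\}.
$$
This optimizes over the training algorithm as well as the bit-widths.

### 4.3 Closed-form solutions

**Theorem 3.** *Let $N=1$, and suppose $e(q+1)\le4e(q)$ for all $q$. For $\epsilon\le c\sigma$,*
$$
J(\epsilon)\asymp\frac{L\Delta}{\epsilon^3}\Bigg(\sum_{q:\ \epsilon\le\ell_q<\sigma}\big(\ell_q\,e(q)\big)^{2/3}\Bigg)^{3/2}.
$$
*This is attained by using bit-width $q$ a number of times proportional to $\ell_q^{2/3}e(q)^{-1/3}$.*

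*Proof.* See Appendix C. ∎

For example, take $e(q)=2^{\beta q}$ with $0<\beta\le2$. The minimum energy has order $\epsilon^{-3}$ for $\beta<1$, order $\epsilon^{-3}\log^{3/2}(1/\epsilon)$ for $\beta=1$, and order $\epsilon^{-2-\beta}$ for $\beta>1$. Training at a single bit-width costs order $\epsilon^{-3-\beta}$.

**Theorem 4.** *Let $N$ be arbitrary and $e_i(q)=\alpha_i+\beta_iq$ with $\alpha_i,\beta_i>0$. Fix all parameters except $\epsilon$. For all sufficiently small $\epsilon$,*
$$
J(\epsilon)\asymp\frac{L\Delta}{\epsilon^3}\Big(\sum_i\pi_i\sqrt{\sigma_i\,e_i(q_i^0)}\Big)^2 .
$$
*If each source must keep one bit-width, the energy is $\Omega(\epsilon^{-3}\log(1/\epsilon))$.*

*Proof.* See Appendix C. ∎

In the design that proves Theorem 4, each device uploads $O(\epsilon^{-2})$ vectors. A fixed transmission energy per upload therefore leaves the leading term unchanged.

## 5 Performance Evaluation

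We evaluate the law analytically. All statements concern worst-case instances, with no restriction on the dimension.

### 5.1 Impact of the number of devices

For equal weights and a common bit-width, the quantization term in [1, Theorem 1] decreases as $1/N$. In our model no such decrease is possible. Theorem 2(a) gives $\mathcal E\ge c\min\{L\delta,\sqrt{L\Delta}\}$ for every $N$.

Coarse devices do help when a precise one is present. Let $m$ pooled devices perform $R$ evaluations each, at resolutions $0=\delta_{(1)}\le\dots\le\delta_{(m)}\le\sigma/L$, where $\sigma>0$. For large $R$,
$$
\mathcal E\asymp\Big(\frac{L\Delta}{R}\Big)^{1/3}\Bigg(\frac{\sigma^2}{m^2}+\sum_{k=1}^m\frac{L^2\delta_{(k)}^2}{k^3}\Bigg)^{1/6}.
$$
There is no error floor, and the $k$-th most precise device enters with weight $k^{-3}$.

### 5.2 Impact of the number of precise evaluations

Consider $n$ pooled evaluations. Let $m\ge1$ of them be exact, and let the rest have resolution $\delta\le\sigma/L$. Then
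$$
\mathcal E\asymp\sqrt{\frac{L\Delta}{n}}+\Big(\frac{L\Delta\sigma}{n}\Big)^{1/3}+\min\Big\{L\delta,\ \Big(\frac{L^2\Delta\delta}{m}\Big)^{1/3}\Big\}.
$$
Fewer than $\Delta/(L\delta^2)$ exact evaluations improve the accuracy by at most a constant factor, whenever they are spent. Beyond this threshold, the last term depends only on $\delta/m$. One more bit on the coarse devices is then worth a doubling of the exact evaluations.

### 5.3 Impact of the bit-width profile

As $n$ grows, a pooled budget with $L\delta_j\le\sigma(j/n)^{1+\beta}$ attains the full-precision rate $n^{-1/3}$ for any fixed $\beta>0$. The borderline profile $L\delta_j\asymp\sigma j/n$ loses a factor of order exactly $(\log n)^{1/6}$.

Finally, let $q^1$ be the largest $q$ with $\ell_q\ge\epsilon$. Use each bit-width $q\in[q^0,q^1]$ for
$$
\big\lceil L\Delta\,\ell_q\,\epsilon^{-3}\big(1+\min\{q-q^0,\,q^1-q\}\big)\big\rceil
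$$
evaluations. By Theorem 1 and (7) below, the accuracy is $O(\epsilon)$. The total number of evaluations is $O(L\Delta\sigma/\epsilon^3)$, and their average bit-width is $q^0+O(1)$. Only $O(L\Delta/\epsilon^2)$ use the finest format, which Theorem 2(c) shows cannot be improved.

## 6 Conclusion

We have determined the accuracy that nonconvex training can reach with a prescribed mix of weight bit-widths, and derived the minimum training energy. The optimal design spreads its work over many bit-widths and uses the finer ones to follow faster changes of the gradient. For siloed sources that use their finest format less often than Theorem 2 requires, our upper and lower bounds remain valid but need not match.

## Appendix A: Proof of Theorem 1

### A.1 Additional Notation

Put $\lambda=Lr=\sqrt{L\Delta/T}$ and $g_\xi(t)=\nabla f(w^t;\xi)$. By Assumption 1, $\|g_\xi(t)-g_\xi(t-1)\|\le\lambda$ for every sample and every realized path.

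### A.2 Key Lemmas

A direct estimate bounds the contribution of each scale in the next lemma by $CT\lambda^2$. The lemma gives the same bound for all scales together.

**Lemma 1 (Square function).** *Let $g:\mathbb Z\to\mathbb R^d$ be constant on $t\le0$, with increments of norm at most $\lambda$. Then*
$$
\sum_{t=0}^{T-1}\sum_{k\ge0}4^{-k}\|P_kg(t)-P_{k+1}g(t)\|^2\le CT\lambda^2 .
$$

*Proof.* The left side does not use values after time $T-1$, so take $g$ constant from then on. Define
$$
m_{k,j}=2^{-k}\big(g(j2^k)-g((j-1)2^k)\big),\qquad d_{k,j}=m_{k,j}-m_{k,j-1}.
$$
Then $m_{k+1,j}=(m_{k,2j}+m_{k,2j-1})/2$. For $t=2^k(j+u)$ with $0\le u<1$, substitution gives
$$
2^{-k}(P_kg-P_{k+1}g)(t)=\begin{cases}u\,d_{k,j}/2,& j\text{ even},\\ (1+u)(d_{k,j}+d_{k,j-1}/2),& j\text{ odd}.\end{cases}
$$
It therefore suffices to bound $\sum_kD_k^2$, where $D_k^2=2^k\sum_j\|d_{k,j}\|^2$.

Let $E_k=2^k\sum_j\|m_{k,j}\|^2$ and $H_k^2=2^k\sum_j\|d_{k,2j}\|^2$. The parallelogram identity gives $E_k-E_{k+1}=H_k^2/2$. Hence $\sum_kH_k^2\le2E_0\le2T\lambda^2$. The odd differences satisfy
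$$
d_{k,2j-1}=d_{k+1,j}-\tfrac12(d_{k,2j}+d_{k,2j-2}),
$$
so $D_k\le2^{-1/2}D_{k+1}+2H_k$.

The sequence $(D_k)$ is square summable, because $D_k^2\le2^{1-k}T^2\lambda^2$ once $2^k\ge T$. Taking $\ell_2$ norms in $k$ now gives $\|(D_k)\|_2\le7\|(H_k)\|_2$. ∎

**Lemma 2.** *Suppose $M_{i,k}\ge B_i4^k$ with $B_i>0$, and put*
$$
\Sigma_i=\frac{\lambda^2}{B_i}+\sum_{k<K_i}\frac{L^2\rho_{i,k+1}^2}{M_{i,k}}+\frac{\sigma_i^2}{M_{i,K_i}}.
$$
*Then Algorithm 1 satisfies*
$$
\mathbb E\|\nabla F(\hat w)\|\le C\Big[\lambda+L\sum_i\pi_i\rho_{i,0}+\Big(\sum_i\pi_i^2\Sigma_i\Big)^{1/2}\Big].
$$

*Proof.* Let $\mathbb E_\xi$ integrate over an independent sample from the relevant source, with the path fixed. Put $\bar v^t=\sum_i\pi_i\sum_k\mathbb E_\xi Y_{i,k}(t;\xi)$. Telescoping gives
$$
\|\bar v^t-\nabla F(w^t)\|\le\tfrac L2\sum_i\pi_i\rho_{i,0}.
$$

Fix $t$, and order the batches used in $v^t$ by the time they were drawn. The evaluation points of each batch are determined before it is drawn. The errors $\bar Y_{i,k}(t)-\mathbb E_\xi Y_{i,k}(t;\xi)$ are therefore martingale differences, and
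$$
\mathbb E\|v^t-\bar v^t\|^2=\sum_i\pi_i^2\sum_k\frac{\mathbb E\operatorname{Var}_\xi Y_{i,k}(t;\xi)}{M_{i,k}},
$$
where $\operatorname{Var}$ denotes total variance.

The absolute values of the coefficients in $P_k$ sum to at most 3. Thus the variance in the last band is at most $9\sigma_i^2$. For $k<K_i$,
$$
\|Y_{i,k}(t;\xi)\|\le\|P_kg_\xi(t)-P_{k+1}g_\xi(t)\|+3L\rho_{i,k+1}.
$$
Apply Lemma 1 to each $g_\xi$ on each path, and use $M_{i,k}\ge B_i4^k$. This gives
$$
\frac1T\sum_{t<T}\mathbb E\|v^t-\bar v^t\|^2\le C\sum_i\pi_i^2\Sigma_i .
$$

Finally, smoothness gives
$$
F(w^{t+1})\le F(w^t)-r\|\nabla F(w^t)\|+2r\|v^t-\nabla F(w^t)\|+Lr^2/2 .
$$
Sum over $t$, divide by $rT$, and use $\Delta/(rT)=\lambda$ and Jensen's inequality. ∎

### A.3 Main Results

Returning $w^0$ achieves $\sqrt{2L\Delta}$. It remains to achieve $C\phi$ whenever $\phi=\Phi(h)$ satisfies $\phi^2\le L\Delta/44$.

Let $T$ be the largest power of two not exceeding $L\Delta/(44\phi^2)$. Then $\lambda\asymp\phi$ and $44T\le h$. Fix a source and drop its index. With $V=V(h)$, set
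$$
B=\min\Big\{1,\frac{\phi}{TV}\Big\},\qquad M_k=\lceil B4^k+2^{k/2}\rceil,
$$
$$
j_k=\max\{h,\lceil16TB2^k\rceil\},\qquad\rho_k=\delta_{j_k},
$$
where $B=1$ if $V=0$. Let $K$ be the first $k$ with $2^k=T$ or $L\delta_{j_{k+1}}\ge\sigma$. Then $j_0=h$, and $\rho_0,\dots,\rho_K$ are finite.

*The budget is respected.* Bands $0,\dots,k$ together use at most
$$
\sum_{l\le k}4M_lT2^{-l}\le8TB2^k+22T\le j_k
$$
evaluations. If the entries are assigned to the bands in order of rank, band $k$ receives entries of resolution at most $\rho_k$.

*The variance is small.* For $k<K$ we have $L\rho_{k+1}=s_{j_{k+1}}$. At $k=K$, either $\sigma=s_{j_{K+1}}$, or $2^K=T$ and $\sigma^2/M_K\le L\Delta/(BT^2)\le\lambda^2/B$. Hence
$$
\Sigma\le\frac{2\lambda^2}{B}+\sum_{k\ge0}\frac{s_{j_{k+1}}^2}{M_k}.
$$
The terms with $j_{k+1}=h$ sum to at most $4s_h^2$, because $M_k\ge2^{k/2}$.

For the other terms, $j_{k+1}\le64TB2^k$, so $1/M_k\le CBT^2/j_{k+1}^2$. Monotonicity of $s$ gives $s_j^2/j^2\le8\sum_{j\le l<2j}s_l^2/l^3$. Each $l$ lies in at most two of the corresponding intervals $[j_{k+1},2j_{k+1})$. These terms therefore sum to at most $CBT^2V^2$.

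By the choice of $B$,
$$
\Sigma_i\le C\big(\phi^2+s_{i,h}^2+\phi\,TV_i(h)\big).
$$
Definition (2) gives $\sum_i\pi_is_{i,h}\le L\sum_i\pi_i\rho_{i,0}\le\phi$ and $T\sum_i\pi_i^2V_i(h)\le\phi$. Thus $\sum_i\pi_i^2\Sigma_i\le C\phi^2$, and Lemma 2 completes the proof. ∎

## Appendix B: Proof of Theorem 2

### B.1 Additional Notation

Fix $0<\gamma\le\sqrt{L\Delta}$, and put
$$
T=\lfloor L\Delta/\gamma^2\rfloor,\qquad n_i(a)=\#\{j:L\delta_{i,j}<25\gamma a\}.
$$
A *channel* $\nu$ consists of a time scale $\tau_\nu>0$, an integer $b_\nu\ge1$, and amplitudes $a_{i\nu}\ge0$ that are not all zero. Put $\omega_\nu=b_\nu^{-1}\sum_i\pi_ia_{i\nu}$. A finite family of channels is *admissible* if it meets three conditions.

- **(C1)** $\Omega:=\sum_\nu b_\nu\omega_\nu^2\in[1,4]$.
- **(C2)** For each $i$, the nonzero amplitudes are at least 1 and differ pairwise by a factor of at least 2. Moreover, $\sum_\nu(a_{i\nu}/\tau_\nu)^2\le1$, and $\gamma a_{i\nu}\le\sigma_i$ whenever $b_\nu>1$.
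- **(C3)** $\sum_\nu\tau_\nu\omega_\nu^2\sum_in_i(a_{i\nu})\le T/80$.

These imply $\tau_\nu\ge1$ and $\omega_\nu\le2$.

From an admissible family we build an instance with four kinds of variables:

- *flags* $x_1,\dots,x_T$, with the conventions $x_0=1$ and $x_{T+1}=0$;
- a *clock* $u\in\mathbb R$;
- *registers* $z_{\nu,k,l}$, for $0\le k\le T$ and $1\le l\le b_\nu$;
- a vector $\zeta$.

The flags must be raised in order, and the clock follows the number of raised flags. To raise the next flag, a method must find many registers at the current clock position. An evaluation reveals few registers, and only when $\zeta$ is small. Coarse grids will contain no point with small $\zeta$.

Fix a smooth even function $\chi:\mathbb R\to[0,1]$ that equals 1 on $[-4,4]$ and vanishes outside $(-5,5)$. Put $\varphi(v)=\int_0^v\chi$ and $\psi=\varphi+5\ge0$. Fix a smooth nondecreasing $\Gamma$ that equals 0 on $(-\infty,1/4]$ and 1 on $[1/2,\infty)$. Let
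$$
S(v)=\int_{-\infty}^v(1-|v'|)_+\,dv',\qquad \eta=\min\Big\{\tfrac14,\ \tfrac14\min_\nu\omega_\nu,\ (\dim z)^{-1/2}\Big\}.
$$
Let $\bar z$ be $z$ minus its projection onto the cube $[-\eta,\eta]^{\dim z}$. Then $\|z-\bar z\|\le1$ and $\nabla_z\frac12\|\bar z\|^2=\bar z$.

For universal constants $\kappa\in(0,1)$ and $A\ge1$, chosen in Lemma 3, define
$$
G_m(z)=\sum_\nu\omega_\nu^2\sum_{l}\Gamma\big(z_{\nu,\lfloor m/\tau_\nu\rfloor,l}/\omega_\nu\big),
$$
$$
p_m=\Gamma(x_{m+1})+\kappa\,\chi(u-m)\,\Gamma(x_{m-1})\,\Gamma(G_m(z)),
$$
$$
\Lambda=u+2\sum_{m\le0}\big(1-S(u-m)\big)-2\sum_{m=1}^T\Gamma(x_m/2)\,S(u-m),
$$
$$
H=\sum_{m=1}^T\Big[\tfrac12\min\{x_m+1,0\}^2-p_m\psi(x_m)\Big]+A\Lambda+\tfrac12\|\bar z\|^2+\tfrac A2\|\zeta\|^2 .
$$
A sample $\xi$ of source $i$ consists of independent uniform indices $l_\nu\in\{1,\dots,b_\nu\}$. Its loss is $f_\xi=H-I_\xi$, where
$$
I_\xi=\sum_{\nu:\,a_{i\nu}>0}\ \sum_k a_{i\nu}^2\ \chi\Big(\frac{\|\zeta\|}{a_{i\nu}}\Big)\,\chi\Big(\frac{u}{\tau_\nu}-k\Big)\,\varphi\Big(\frac{z_{\nu,k,l_\nu}}{a_{i\nu}}\Big).
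\tag{3}
$$
Write $\bar I=\sum_i\pi_i\mathbb E_{\xi\sim\mathcal D_i}I_\xi$, $\bar f=H-\bar I$, and $y=(x,z)$.

### B.2 Key Lemmas

**Lemma 3.** *The constants $\kappa$ and $A$ can be chosen so that $\|\nabla\bar f\|\ge\kappa$ whenever $x_T<1$.*

*Proof.* We have $0\le\partial\bar I/\partial z_{\nu,k,l}\le\omega_\nu\chi(u/\tau_\nu-k)$, and at most ten values of $k$ contribute in each channel. Use (C1), the bound $|a^2\varphi(v/a)|\le a|v|$, and the fact that all time scales and nonzero amplitudes are at least 1. Cauchy–Schwarz then gives
$$
\|\nabla_z\bar I\|\le7,\qquad|\partial_u\bar I|+\|\nabla_\zeta\bar I\|\le C\|z\| .
\tag{4}
$$
Also $\|\nabla G_m\|\le C$, and at most ten of the factors $\chi(u-m)$ are nonzero.

Suppose $\|\nabla\bar f\|<\kappa$. For small enough $\kappa$, the derivative in $z$ gives
$$
\|\bar z-\nabla_z\bar I\|\le C\kappa\le\tfrac14 ,
\tag{5}
$$
so $\|z\|\le9$. For large enough $A$, the derivatives in $u$ and $\zeta$, together with (4), give $|\partial_u\Lambda|<1$ and $\|\zeta\|\le1$.

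Every term of $H$ is nonincreasing in every flag. We have $\psi'=1$ on $[-4,1]$, and the quadratic term has derivative below $-3$ when $x_m<-4$. Since $p_m\le2$,
$$
x_m<1\quad\Longrightarrow\quad\partial_{x_m}\bar f\le-p_m .
\tag{6}
$$
Thus $x_m<1$ forces $p_m<\kappa$, and hence $x_{m+1}<1/2$.

Assume $x_T<1$, and let $m$ be the first index with $x_m<1$. All later flags are then below $1/2$. Since $\sum_{j\in\mathbb Z}S'(u-j)=1$, we get $\partial_u\Lambda=-1$ for $u\le m-1$ and $\partial_u\Lambda=1$ for $u\ge m+1$. Therefore $|u-m|<1$.

Consider a register that appears in $G_m$. Both factors $\chi$ in (3) equal 1 for it. If its value lies in $[-4,\omega_\nu/2)$, the derivative of $\bar I$ in that register is exactly $\omega_\nu$. If its value is below $-4$, its coordinate of $\bar z$ is below $-3$. In either case, its coordinate of $\bar z-\nabla_z\bar I$ has magnitude at least $\omega_\nu/2$.

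By (5), the registers in $G_m$ with value below $\omega_\nu/2$ have total weight $\sum\omega_\nu^2\le1/4$. Hence $G_m(z)\ge\Omega-1/4\ge1/2$. This gives $p_m\ge\kappa$, a contradiction. ∎

**Lemma 4.** *There is a universal $C_1\ge1$ with the following properties.*

1. *Each $f_\xi$ has a $C_1$-Lipschitz gradient.*
2. *Within source $i$, $\nabla f_\xi$ differs from its mean by at most $C_1\sigma_i/\gamma$.*
3. *$\bar f(0)-\inf\bar f\le C_1T$.*

*Moreover, some finite $B_0$, depending on the instance, satisfies $\|\nabla_yf_\xi\|\le B_0+\|y\|$ and $\langle\nabla_y\bar f,y\rangle\ge-B_0$ everywhere.*

*Proof.* All gradients are locally Lipschitz, so it suffices to bound second derivatives almost everywhere.

In $H$, the terms $\Gamma(x_{m+1})\psi(x_m)$ contribute a tridiagonal Hessian with bounded entries. At most ten terms containing $\kappa$ are nonzero, and each $G_m$ has bounded first and second derivatives. The Hessian of $\Lambda$ has a bounded diagonal and a bounded number of other nonzero entries, all bounded. The quadratic terms have Lipschitz gradients.

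For $I_\xi$, the block of second derivatives in $z$ is diagonal and bounded. The mixed block in $u$ and $z$ has norm at most $C(\sum_\nu a_{i\nu}^2/\tau_\nu^2)^{1/2}$. The second derivative in $u$ is at most $C\sum_\nu a_{i\nu}^2/\tau_\nu^2$. Derivatives involving $\zeta$ vanish unless $\|\zeta\|/a_{i\nu}\in[4,5]$. This holds for at most one channel, whose second derivatives are bounded. Property 1 follows from (C2).

Channel $\nu$ contributes at most $Ca_{i\nu}$ to $\|\nabla I_\xi\|$, and its contribution is not random if $b_\nu=1$. Summing a geometric series gives property 2.

For property 3, the part of $\Lambda$ that does not involve $x$ is bounded below. Hence $H\ge-CT+\frac12(\|z\|-1)_+^2$. Also $|\bar I|\le7\|z\|$ and $\bar f(0)\le C$.

Apart from the quadratic terms, $\nabla_yf_\xi$ is bounded. Each $\partial_{x_m}\bar f$ is nonpositive, is bounded for $x_m\in[0,5]$, and vanishes for $x_m\ge5$. Finally, $\langle\nabla_z\bar f,z\rangle\ge(\|z\|-1)_+^2-C\|z\|$. These facts give $B_0$. ∎

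**Lemma 5.** *If an admissible family exists, then $\mathcal E\ge c_1\gamma$ for a universal $c_1\in(0,1)$.*

*Proof.* *Step 1: Embedding.* Give each coordinate of $y$ its own block of $d_0$ dimensions and an independent uniform unit vector in that block. Let $U$ have these vectors as columns. For a large $R$, put $\varrho(v)=v/\sqrt{1+\|v\|^2/R^2}$ and
$$
\hat f_\xi(v,u,\zeta)=f_\xi\big(U^\top\varrho(v),u,\zeta\big)+\tfrac\kappa4\sqrt{1+\|v\|^2}.
$$
We have $\|\varrho\|\le R$, $\|D\varrho\|\le1$ and $\|D^2\varrho\|\le C/R$. For $R\ge B_0$, properties 1–3 of Lemma 4 therefore hold for $\hat f_\xi$, after enlarging $C_1$ by a universal factor.

Let $\hat F$ be the population loss, and suppose that $y=U^\top\varrho(v)$ has $x_T<1$. If $\|v\|\le R/10$, the eigenvalues of $D\varrho$ are at least $0.9$. Lemma 3 then gives $\|\nabla\hat F\|\ge0.9\kappa-\kappa/4$. If $\|v\|>R/10$, the radial derivative in $v$ is
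$$
\frac{\langle\nabla_y\bar f,y\rangle}{\|v\|(1+\|v\|^2/R^2)}+\frac{\kappa\|v\|}{4\sqrt{1+\|v\|^2}},
$$
which is at least $\kappa/5$ for large $R$. Thus $\|\nabla\hat F\|\ge\kappa/5$ whenever $x_T<1$. The choice of $R$ does not depend on $d_0$.

*Step 2: Scaling and placement.* Let $\zeta$ have at least half of all $d$ coordinates. Let $w^0$ equal $D/(3\sqrt d)$ on those coordinates and zero elsewhere. Define
$$
f(w;\xi)=\frac{\gamma^2}{C_1L}\,\hat f_\xi\big(L(w-w^0)/\gamma\big).
$$
Assumptions 1–3 hold, and $\|\nabla F\|\ge\kappa\gamma/(5C_1)$ whenever $x_T<1$.

The number $2^q/3$ is at distance $1/3$ from $\mathbb Z$. Every point of $\mathcal G(\delta)$ therefore has $\|\zeta\|\ge L\delta/(5\gamma)$. Consequently, source $i$ can make at most $n_i(a)$ evaluations with $\|\zeta\|<5a$.

*Step 3: An idealized run.* Maintain a set of *known* coordinates of $y$, initially empty. Let $W_m$ be the sum of $\omega_\nu^2$ over the known registers that appear in $G_m$. At an evaluation by source $i$ with sample $\xi$, proceed as follows.

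1. Mark as known each $z_{\nu,k,l_\nu}$ with $\|\zeta\|<5a_{i\nu}$ and $|u/\tau_\nu-k|<5$.
2. Mark the first unknown flag $x_m$ as known if $W_m>1/4$.
3. Answer with the columns of $U$ that belong to the remaining unknown coordinates replaced by zero.

An evaluation marks at most ten registers per channel. A register of channel $\nu$ appears in at most $2\tau_\nu$ of the $G_m$. By Step 2 and (C3),
$$
\sum_{m=1}^TW_m\le20\sum_\nu\tau_\nu\omega_\nu^2\sum_in_i(a_{i\nu})\le T/4
$$
throughout the run. Marking all flags would require $W_m>1/4$ for every $m$. Thus $x_T$ remains unknown.

Until a coordinate is marked, this run does not depend on its column of $U$. Fix a coordinate, and fix one query or the output. The probability that the coordinate is unknown just before that point and has magnitude at least $\eta$ there is at most $R^2/(d_0\eta^2)$. The budget is finite. For large $d_0$, a union bound shows that with probability at least $1/2$, none of these events occurs.

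*Step 4: Comparison with the true run.* Suppose that none of these events occurs. We check that each idealized answer is the true answer.

Terms of (3) that contain unmarked registers vanish together with their gradients. In $H$, unknown registers lie in the flat parts of $\Gamma$ and of $\|\bar z\|^2$. An unknown flag can matter only through $p_m\psi(x_m)$.

If $x_m$ remains unknown after the evaluation, then $x_{m+1}<1/4$. In addition, either $x_{m-1}$ was unknown before the evaluation and is below $1/4$, or $G_m(z)\le W_m\le1/4$. Thus $p_m$ and its gradient vanish.

The two runs therefore coincide, and the output has $x_T<1$. Averaging over $U$ gives $\mathbb E\|\nabla F(\hat w)\|\ge\kappa\gamma/(10C_1)$ for every method. Some fixed $U$ attains at least this value. ∎

### B.3 Main Results

Suppose $\mathcal E\le\epsilon\le c_1\sqrt{L\Delta}/2$, and take $\gamma=2\epsilon/c_1$. By Lemma 5, no admissible family exists. Put $h=\lceil T/320\rceil$, which lies in the stated range.

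*Proof of (a).* Suppose $L\sum_i\pi_i\delta_{i,1}\ge50\gamma$. Choose $0\le a_i\le L\delta_{i,1}/(25\gamma)$ with $\sum_i\pi_ia_i=2$, and replace those below 1 by zero. Take one channel with these amplitudes, $b=1$ and $\tau=\max_ia_i$. Then $\omega\in[1,2]$ and $n_i(a_i)=0$ for all $i$. The family is admissible, a contradiction.

*Proof of (b).* For each source, select ranks $h=j_{i,0}<j_{i,1}<\cdots$, where $j_{i,p+1}$ is the first rank at which $s_{i,j}>2s_{i,j_{i,p}}$. The selection is finite. Put
$$
a_{i,p}=\frac{s_{i,j_{i,p}}}{25\gamma},\qquad v_i=\Big(\sum_p\frac{a_{i,p}^2}{j_{i,p}^2}\Big)^{1/2}.
$$
Since $\sum_{l\ge j}l^{-3}\le3/(2j^2)$, we have $V_i(h)\le25\sqrt6\,\gamma v_i$. Since $T\ge L\Delta/(2\gamma^2)$, it suffices to show that $X:=T\sum_i\pi_i^2v_i<1280$.

Suppose $X\ge1280$. For $a_{i,p}>0$, put $\tau_{i,p}=v_ij_{i,p}$, which is at least $a_{i,p}$. Then
$$
X=\sum_{i,p:\ a_{i,p}>0}\frac{T\pi_i^2a_{i,p}^2}{\tau_{i,p}\,j_{i,p}} .
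$$
Each term is at most $320\pi_i^2a_{i,p}$. The amplitudes grow geometrically in $p$, so the terms with $a_{i,p}<1$ sum to at most 640.

For each pair with $a_{i,p}\ge1$, create a channel supported only on source $i$. Give it amplitude $a_{i,p}$, time scale $\tau_{i,p}$, and
$$
b_{i,p}=\lceil320\,\tau_{i,p}j_{i,p}/T\rceil\le640\,\tau_{i,p}j_{i,p}/T .
$$
Then $\Omega=\sum\pi_i^2a_{i,p}^2/b_{i,p}\ge(X-640)/640\ge1$. Multiply every $b_{i,p}$ by $\lfloor\Omega\rfloor$. This brings $\Omega$ into $[1,2)$, so (C1) holds.

Condition (C2) follows from the selection rule, the definition of $v_i$, and $s_{i,j}\le\sigma_i$. Since $n_i(a_{i,p})<j_{i,p}$, the left side of (C3) is at most
$$
\sum b_{i,p}\omega_{i,p}^2\cdot\frac{\tau_{i,p}j_{i,p}}{b_{i,p}}\le\frac{\Omega T}{320}\le\frac T{80}.
$$
The family is admissible, a contradiction.

*Proof of (c).* For $N=1$, the single channel with $a=b=\tau=1$ satisfies (C1) and (C2). It must violate (C3), so $n_1(1)>T/80$. Hence $n_1(1)\ge h$, which gives $L\delta_{1,h}<25\gamma$.

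*The two exact cases.* Take $\epsilon=c'\Phi^\star$ for a small universal $c'$, and suppose $\mathcal E\le\epsilon$. In case 1, (b) and (c) give $\Phi(h)\le C\epsilon$. In case 2, take the constant in the hypothesis to be $c'^{-2}$. Then $\delta_{i,h}=\delta_{i,1}$ for every $i$, and (a) and (b) give the same bound. For small $c'$, this contradicts $\Phi(h)\ge\Phi^\star$. Thus $\mathcal E>c'\Phi^\star$, and Theorem 1 supplies the upper bound. ∎

*Other number formats.* The grids were used only in Step 2. Suppose that an entry with $q$ bits instead permits a fixed set of at most $2^{qd+o(d)}$ points. Let $d\to\infty$ with the dimension of $(v,u)$ fixed, and draw the $\zeta$-coordinates of $w^0$ uniformly from $[0,D/\sqrt d]$. By comparing volumes, the probability that some permitted point is within $D2^{-q}/5$ of $w^0$ in those coordinates is at most $(\sqrt{2\pi e}/5)^d\,2^{o(d)}$, which tends to zero. A union bound over the finite budget gives a valid $w^0$, and the rest of the proof is unchanged.

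## Appendix C: Proofs of Theorems 3 and 4

Let $q^1$ be the largest $q$ with $\ell_q\ge\epsilon$, so that $\ell_{q^1}<2\epsilon$. Suppose a source has $n_q\ge1$ entries of each bit-width $q\in[q^0,q^1]$, and let $h\le n_{q^1}$. Every rank $j>n_{q^1}$ has $s_j\le2\ell_q$ for some $q$ with $n_q<j$. Therefore
$$
L\delta_h<2\epsilon,\qquad V(h)^2\le C\Big(\frac{\epsilon^2}{h^2}+\sum_q\frac{\ell_q^2}{n_q^2}\Big).
\tag{7}
$$

**Proof of Theorem 3.** Let $Y=\sum_{q=q^0}^{q^1}(\ell_qe(q))^{2/3}$. By the growth condition on $e$, changing $\epsilon$ by a constant factor changes $Y$ by at most a constant factor. Constant factors in the accuracy are therefore immaterial.

For the upper bound, take
$$
n_q=\big\lceil L\Delta\,\epsilon^{-3}\,Y^{1/2}\ell_q^{2/3}e(q)^{-1/3}\big\rceil,\qquad h=n_{q^1}.
$$
Then $n_q\ge L\Delta/\epsilon^2$ and $\sum_q\ell_q^2/n_q^2\le\epsilon^6/(L\Delta)^2$. By (7) and Theorem 1, the accuracy is $O(\epsilon)$. The energy is at most $2L\Delta\epsilon^{-3}Y^{3/2}$.

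For the lower bound, take any budget with $\mathcal E\le\epsilon$, and let $h$ be given by Theorem 2. Let $N_q$ count the entries with at least $q$ bits. Restrict the following sums to $q\ge q^0$ with $\ell_q\ge C\epsilon$. For these $q$, part (c) gives $N_q\ge h$.

If $j>N_q$, then $s_j\ge\ell_q$. Hence $s_j^2\ge\frac34\sum_{q:N_q<j}\ell_q^2$, and part (b) gives
$$
\sum_q\frac{\ell_q^2}{N_q^2}\le CV(h)^2\le\frac{C\epsilon^6}{(L\Delta)^2}.
$$
Put $e'_{q^0}=e(q^0)$ and $e'_q=e(q)-e(q-1)$ for $q>q^0$. The energy is at least $\sum_qN_qe_q'$. Subadditivity of $t^{2/3}$, the geometric decay of $\ell_q$, and Hölder's inequality give
$$
cY\le\sum_q(\ell_qe'_q)^{2/3}\le\Big(\sum_qN_qe'_q\Big)^{2/3}\Big(\sum_q\frac{\ell_q^2}{N_q^2}\Big)^{1/3}.
$$
Combining the last two displays proves the claim. ∎

**Proof of Theorem 4.** Write $\bar e_i=e_i(q_i^0)$ and $Z=\sum_i\pi_i\sqrt{\sigma_i\bar e_i}$.

For the upper bound, take
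$$
m_i=\frac{L\Delta}{\epsilon^3}\,Z\pi_i\sqrt{\sigma_i/\bar e_i},\qquad n_{i,q}=\big\lceil m_i(2/3)^{q-q_i^0}\big\rceil,\qquad h=\lceil L\Delta/\epsilon^2\rceil .
$$
Since $\log_2(3/2)<1$, we have $n_{i,q^1}\ge h$ for small $\epsilon$. By (7), $V_i(h)\le C(\epsilon/h+\sigma_i/m_i)$. Also $L\Delta\sum_i\pi_i^2\sigma_i/m_i=\epsilon^3$, so $\Phi(h)\le C\epsilon$. The costs are affine, so the energy is at most $C\sum_im_i\bar e_i=CL\Delta Z^2/\epsilon^3$. Rescaling $\epsilon$ by a constant gives the upper bound.

For the lower bound, let $N_i$ count the entries of source $i$ with at least $q_i^0$ bits, and let $h$ be given by Theorem 2. Then $s_{i,j}=\sigma_i$ for $j>N_i$, so $V_i(h)\ge c\sigma_i/(N_i+h)$. Part (b) and Cauchy–Schwarz yield
$$
\sum_i\bar e_i(N_i+h)\ge\frac{Z^2}{\sum_i\pi_i^2\sigma_i/(N_i+h)}\ge\frac{cL\Delta Z^2}{\epsilon^3}.
$$
The energy is at least $\sum_i\bar e_iN_i$. The contribution of $h=O(\epsilon^{-2})$ is negligible for small $\epsilon$, which proves the lower bound.

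The same display shows that the budget has $\Omega(\epsilon^{-3})$ entries. If each source uses one bit-width, part (a) forces every such bit-width to be at least $\log_2(1/\epsilon)-O(1)$. The energy is then $\Omega(\epsilon^{-3}\log(1/\epsilon))$. ∎
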